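\documentclass[10pt,oneside]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,amssymb,amsmath,amsthm,parskip}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lw}{lw}
\DeclareMathOperator{\hgt}{ht}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\begin{document}
\title{On the rank of the generalized Chv\'atal-Gomory closure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S$ be the set of integer points in a rational polytope $R\subseteq\R^n$, $n\ge2$. An $S$-Chv\'atal-Gomory cut lowers the right-hand side of a valid inequality to the next value attained on $S$. Dash, G\"unl\"uk and Lee proved that these cuts have a polyhedral closure. We ask how many rounds of them are needed, in the worst case, to reach the integer hull. When $R$ is centrally symmetric and its lattice width exceeds a fixed polynomial in $n$, we determine this number up to an absolute constant factor. The same formula holds for ordinary Chv\'atal-Gomory cuts and for the stronger knapsack cuts. Up to an additive $O(n^7)$, the upper bound holds for every $R$ with $S$ full-dimensional. For variables between $0$ and $U$ we prove a lower bound of $\Omega(n^2U)$ for every $U\ge1$. It is tight for $U\ge n^5$ and, by a theorem of Del Pia, for $U=1$. In particular, the closure of Dunkel and Schulz and the 0-1 knapsack closure both have worst-case rank $\Theta(n^2)$.
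\end{abstract}

\section{Introduction}

Chv\'atal~\cite{Chv} and Schrijver~\cite{Sch} showed that finitely many rounds of \emph{Chv\'atal-Gomory (CG) cuts} turn a rational polyhedron into its integer hull. Two questions have since been asked about every cutting plane procedure. Does one round have a finite description? How many rounds are needed? Dash, G\"unl\"uk and Lee~\cite{DGL} answered the first question for a natural strengthening of CG cuts. This paper is about the second.

Let $S=R\cap\Z^n$ for a rational polytope $R$, and let $P\subseteq\conv(S)$ be a rational polytope. If $\alpha\in\Z^n$ and $\alpha x\le\beta$ is valid for $P$, then each of
\[
\alpha x\le\floor{\beta},\qquad
\alpha x\le\max\{\alpha y:\ y\in S,\ \alpha y\le\beta\},\qquad
x\in\conv\{y\in S:\ \alpha y\le\beta\}
\]
holds for all $x\in P\cap\Z^n$. The first is the CG cut, and the second is the \emph{$S$-CG cut} of~\cite{DGL}. The third consists of all \emph{knapsack cuts}, that is, all linear inequalities implied by $x\in S$ and the single constraint $\alpha x\le\beta$. Imposing these conditions for all valid inequalities gives the CG closure, the $S$-CG closure and the knapsack closure of $P$. For $S=\{0,1\}^n$, the last two were introduced by Dunkel and Schulz~\cite{DS} and by Fischetti and Lodi~\cite{FL}.

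The \emph{rank} of $P$ with respect to a closure is the number of times the closure must be applied to reach $\conv(P\cap\Z^n)$. We write $\chi(S)$, $\rho(S)$ and $\kappa(S)$ for the largest CG rank, $S$-CG rank and knapsack rank of a rational polytope in $\conv(S)$. Then
\begin{equation}\label{eq:chain}
\kappa(S)\le\rho(S)\le\chi(S).
\end{equation}
A CG cut lowers the right-hand side by less than one, and lower bounds on the CG rank typically rest on this fact. An $S$-CG cut can lower it by an arbitrarily large amount, so one might expect $\rho(S)$ to be much smaller than $\chi(S)$. We show that for a broad class of sets, all three numbers agree up to a constant factor that does not depend on the dimension, and we identify their common order of magnitude.

The answer is stated in terms of the width norm $\|d\|_R=\max\{d(x-y):x,y\in R\}$. The \emph{lattice width} $\lw(R)$ is the smallest norm of a nonzero integer vector. For $k\ge0$, let $r_k(R)$ be the smallest $r$ such that the balls of radius $r$ around the integer vectors cover a $2^{-k}$ fraction of space. Put
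\[
E(R)=\sum_{k\ge1}r_k(R).
\]
Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $n\ge2$, let $R\subseteq\R^n$ be a rational polytope, and suppose that $S=R\cap\Z^n$ is full-dimensional.
\begin{itemize}
\item[(a)] We have $\chi(S)\le C\,(E(R)+n^7)$.
\item[(b)] If $R$ is centrally symmetric and $\lw(R)\ge Cn^7$, then $\kappa(S)\ge E(R)/C$. In this case $\kappa(S)$, $\rho(S)$ and $\chi(S)$ are all $\Theta(E(R))$.
\end{itemize}
\end{theorem}

Here and below, all implied constants are absolute. For example, if $R$ is given by bounds $0\le x_i\le u_i$ with $u_1\ge\dots\ge u_n\ge Cn^7$, then the three ranks are $\Theta(\sum_i i\,u_i)$. When the bounds are equal, the lower bound needs no assumption on the width.

\begin{theorem}\label{thm:box}
Let $S=\{0,1,\dots,U\}^n$ with $n\ge2$ and $U\ge1$. Then $\kappa(S)=\Omega(n^2U)$. If $U=1$ or $U\ge n^5$, then $\kappa(S)$, $\rho(S)$ and $\chi(S)$ are all $\Theta(n^2U)$.
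\end{theorem}

The upper bound for $U=1$ is due to Del Pia~\cite{DP}. The new statement in that case is that quadratically many rounds remain necessary when every round adds all knapsack cuts.

The proofs are organized as follows. In Section~\ref{sec:upper} we show that CG cuts reduce the violation of any integral inequality that is valid for the integer hull at a constant rate, up to a polynomial additive error. A scaling argument then gives Theorem~\ref{thm:main}(a). In Section~\ref{sec:layers} we give a criterion under which a pyramid loses little height in a round of knapsack cuts. It asks that every linear function close to the normal of the base take closely spaced values on $S$. We verify the criterion by Fourier analysis, for symmetric polytopes in Section~\ref{sec:sym} and for boxes in Section~\ref{sec:box}. Section~\ref{sec:concl} discusses the cases that are not covered.

\subsection{Related work}

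For polytopes in $[0,1]^n$, Eisenbrand and Schulz~\cite{ES} bounded the CG rank by $O(n^2\log n)$, Rothvo\ss{} and Sanit\`a~\cite{RS} found examples of rank $\Omega(n^2)$, and Del Pia~\cite{DP} recently proved the matching bound $O(n^2)$. Rank lower bounds for strengthened CG cuts were studied by Pokutta~\cite{Pok}, and for the related aggregation closure by Bodur et al.~\cite{Bod}. We know of no earlier superlinear lower bound for the closures of~\cite{DS,FL}. For general integer variables, Chv\'atal, Cook and Hartmann~\cite{CCH} bounded the number of rounds needed to derive an inequality by its integrality gap times a factor $n^{O(n)}$. Theorem~\ref{thm:speed} below replaces that factor by $16$, at the price of an additive error. As far as we know, Theorem~\ref{thm:main} is new for ordinary CG cuts as well.

Several ideas are borrowed. Scaling a normal vector and inducting on faces go back to~\cite{ES}. That Diophantine approximation might improve the upper bound in the cube was suggested in~\cite{RS}; see also~\cite{DP}. We claim no novelty for this step (Lemma~\ref{lem:scales}), which we need for an arbitrary norm. Obtaining CG cuts from approximations of a normal vector is standard, see~\cite{DDV}. Our potential function is the log-Laplace transform behind the entropic barrier of Bubeck and Eldan~\cite{BE}. The hard instances combine Chv\'atal's triangle~\cite{Chv} with the construction of~\cite{RS}, in which a fractional point is added to a knapsack polytope with badly approximable weights. Band-limited test functions with a sign condition are classical, see~\cite{CE,Vaa}.

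\subsection{Formal definitions and basic facts}

Coefficient vectors are rows and points are columns. We write $P^{(t)}$ for the $t$-th CG closure of $P$. The three closures of a rational polytope $P\subseteq\conv(S)$ are rational polytopes, by~\cite{Sch}, by~\cite{DGL} and by the finiteness of $S$, respectively. They are nested and monotone in $P$, which gives~\eqref{eq:chain}. All quantities defined above are invariant under unimodular transformations. The knapsack closure of $P$ can only grow when $S$ grows, so $\kappa(R\cap\Z^n)$ is nondecreasing in $R$.

For full-dimensional $R$, let $|\theta|_R=\min\{\|\theta-a\|_R:a\in\Z^n\}$. This defines a translation-invariant metric on the torus $\R^n/\Z^n$. Let $\mu_R(r)$ be the measure of a ball of radius $r$ in it. The function $\mu_R$ is continuous, it increases strictly until it reaches $1$ at $r_0=\max_\theta|\theta|_R$, and $\mu_R(r_k)=2^{-k}$.

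\begin{lemma}\label{lem:radii}
We have $r_0\ge\lw(R)/2$. For every integer $k\ge0$, we have $r_k\ge2^{-k-1}r_0$ and $r_{kn}\le2^{-k}r_0$.
\end{lemma}
\begin{proof}
For a primitive integer vector $a$ we have $|a/2|_R\ge\lw(R)/2$. Next, choose points of the torus at distances $0,2r_k,4r_k,\dots$ from the origin. There are at least $r_0/(2r_k)$ of them, and the balls of radius $r_k$ around them overlap only in null sets. Hence $2^{-k}r_0/(2r_k)\le1$. Finally, multiplication by $2^k$ maps the ball of radius $2^{-k}r_0$ onto the torus, so this ball has measure at least $2^{-kn}$.
\end{proof}

We use the following known results, in which $C_0\ge1$ is an absolute constant.
\begin{itemize}
\item[(F1)] If $F$ is a face of a rational polytope $P$, then $F^{(t)}=P^{(t)}\cap F$ for all $t$ (Schrijver~\cite{Sch}).
\item[(F2)] For $\alpha\in\R^n$ and an integer $B\ge1$, there are an integer $1\le q\le B^n$ and $v\in\Z^n$ with $\|q\alpha-v\|_\infty\le1/B$ (Dirichlet).
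\item[(F3)] A convex body in $\R^n$ of lattice width greater than $C_0n^2$ contains an integer point (Kannan and Lov\'asz~\cite{KL}).
\item[(F4)] Let $\sigma$ be the square root of a positive definite quadratic form, let $y\in\R^n$ and let $\tau>0$. If $\dist(vy,\Z)\le\tau\sigma(v)$ for all $v\in\Z^n$, then some $z\in\Z^n$ satisfies $|v(z-y)|\le C_0n\tau\sigma(v)$ for all $v\in\R^n$ (Banaszczyk~\cite{Ban}).
\item[(F5)] Let $Z$ be a real log-concave random variable with mean $0$ and variance $\sigma^2$. Then $\operatorname{ess\,sup}Z\ge\sigma/C_0$, and $\log\mathbb E e^Z\le C_0\sigma^2$ if $\sigma\le1/C_0$. Both follow from Borell's estimate $\mathbb E e^{|Z|/O(\sigma)}\le2$; see~\cite[Section 2.4]{BGVV}.
\end{itemize}
Every hyperplane misses some translate of $R/3$ contained in $R$. So by (F3), the set $S$ is automatically full-dimensional under the width assumption of Theorem~\ref{thm:main}(b).

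\section{Integer points in a general polytope}\label{sec:upper}

In this section we prove Theorem~\ref{thm:main}(a). We first follow a single inequality through the CG procedure. We then pass through a sequence of integer vectors that approximate a given normal more and more closely.

\subsection{One inequality}

\begin{theorem}\label{thm:speed}
There is an absolute constant $C_1$ with the following property. Let $N\ge1$ and $Q\ge(2nN)^n$ be integers, and let $D=C_1n^4\log Q$. Let $P\subseteq[0,N]^n$ be a rational polytope, $c\in\Z^n$ with $\|c\|_\infty\le Q$, $\gamma\in\Z$ and $G\ge0$. Suppose that $cx\le\gamma$ on $P\cap\Z^n$ and $cx\le\gamma+G$ on $P$. Then, for every $t\ge0$,
\[
cx\le\gamma_t+D\ \text{ on }P^{(t)},\qquad\text{where }\gamma_t=\gamma+\max\{G-t/16,\,0\}.
\]
\end{theorem}

The proof keeps an upper bound on $(c+a)x$ for all integer vectors $a$ at once, and lowers all these bounds by $1/8$ every two rounds. A point that obstructs this turns out to lie on a face of smaller dimension.

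\begin{proof}
Call an affine subspace \emph{simple} if it is defined by a possibly empty system of equations $vx=b$ with $v\in\Z^n$, $\|v\|_\infty\le Q$ and $b\in\Z$. Set
\[
\delta=\frac1{2nQ},\quad \varepsilon=\frac1{8C_0},\quad \ell=4C_0^2n,\quad M=8C_0\ell^2,\quad B=Mn\log\frac{N+1}{2\delta},\quad D_k=(k+1)(B+5).
\]
We show by induction on $k$ that the conclusion holds with $D_k$ in place of $D$ whenever $P$ lies in a simple subspace $L$ of dimension at most $k$. This suffices, because $D_n=O(n^4\log Q)$. For $k=-1$ the polytope is empty.

Let $k\ge0$ and $P_+=\{x\in P:cx\ge\gamma+1\}$. We may assume that $P_+$ is nonempty. Define
\[
\Omega=P_++[-\delta,\delta]^n,\qquad \psi(a)=M\log\Big((2\delta)^{-n}\int_\Omega e^{ay/M}\,dy\Big).
\]
Then $\psi(0)\le B$. Jensen's inequality on the cube $x+[-\delta,\delta]^n$ gives
\begin{equation}\label{eq:jensen}
ax\le\psi(a)\quad\text{for all }x\in P_+\text{ and all }a.
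\end{equation}
Put $\Phi_t=\gamma_t+D_{k-1}+4$. We will prove for every even $t$ that
\begin{equation}\label{eq:inv}
(c+a)x\le\psi(a)+\Phi_t\quad\text{for all }a\in\Z^n\text{ and }x\in P_+\cap P^{(t)}.
\end{equation}
Taking $a=0$, and using $\gamma_{t-1}\le\gamma_t+1$ for odd $t$, then completes the induction on $k$. For $t=0$, \eqref{eq:inv} follows from~\eqref{eq:jensen}.

First we check that rounding is allowed on $P_+$:
\begin{itemize}
\item[($*$)] Let $a\in\Z^n$ and $b\in\Z$ with $b\ge\psi(a)+\gamma+1$. If $(c+a)x<b+1$ on $P_+\cap P^{(j)}$, then $(c+a)x\le b$ on $P_+\cap P^{(j+1)}$.
\end{itemize}
Indeed, suppose that the maximum of $(c+a)x$ over $P_+\cap P^{(j)}$ exceeds $b$. By~\eqref{eq:jensen}, a maximizer satisfies $cx>\gamma+1$. It is therefore a local, and hence global, maximizer over $P^{(j)}$. So $(c+a)x\le b$ is a CG cut for $P^{(j)}$.

Now assume~\eqref{eq:inv} for $t$, and let $b(a)=\floor{\psi(a)+\Phi_t}$. Since $b(a)\ge\psi(a)+\gamma+3$, ($*$) yields
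\begin{equation}\label{eq:rounded}
(c+a)x\le b(a)\quad\text{for all }a\in\Z^n\text{ and }x\in P_+\cap P^{(t+1)}.
\end{equation}

\begin{claim}
If $b(a)>\psi(a)+\Phi_t-1/8$, then the inequality in~\eqref{eq:rounded} is strict.
\end{claim}
\begin{proof}[Proof of Claim]
Suppose that $x\in P_+\cap P^{(t+1)}$ satisfies $(c+a)x=b(a)$. By~\eqref{eq:jensen},
\begin{equation}\label{eq:high}
cx>\gamma_t+D_{k-1}.
\end{equation}
Let $Y$ be a random point of $\Omega$ with density proportional to $e^{ay/M}$, and let $\bar y$ be its mean. For $v\ne0$ the variable $vY$ is log-concave. Let $\sigma(v)$ be its standard deviation. If $v\in\Z^n$ and $\sigma(v)\le\ell$, then~\eqref{eq:rounded} for $a+v$ and (F5) give
\[
vx\le b(a+v)-b(a)\le\psi(a+v)-\psi(a)+\tfrac18
=v\bar y+M\log\mathbb E e^{v(Y-\bar y)/M}+\tfrac18\le v\bar y+\tfrac14 .
\]
The second term is an integer. Using $-v$ as well, we get $\ceil{v\bar y-\frac14}\le vx\le\floor{v\bar y+\frac14}$. Hence
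\begin{equation}\label{eq:short}
vx\in\Z\ \text{ and }\ |vx-v\bar y|\le\tfrac14\quad\text{for all }v\in\Z^n\text{ with }\sigma(v)\le\ell .
\end{equation}
Applying~\eqref{eq:short} to $v$ and to $\floor{\ell/\sigma(v)}v$ shows that $\dist(v\bar y,\Z)\le\sigma(v)/(2\ell)$ when $0<\sigma(v)\le\ell$. For the other integer vectors this inequality is trivial. By (F4) and (F5), there is $z\in\Z^n$ such that
\begin{equation}\label{eq:z}
|v(z-\bar y)|\le\varepsilon\sigma(v)\quad\text{and}\quad\max_{y\in\Omega}v(y-z)\ge7\varepsilon\sigma(v)\qquad\text{for all }v\in\R^n.
\end{equation}
No hyperplane separates $z$ from $\Omega$, so $z\in\Omega$. In particular $z\in[0,N]^n$, and some $x'\in P_+$ satisfies $|v(z-x')|\le1/2$ whenever $\|v\|_\infty\le Q$. By integrality, $z\in L$ and $cz\ge\gamma+1$. Therefore $z\notin P$.

Choose $\alpha$ parallel to $L$ with $\|\alpha\|_\infty=1$ and $\alpha y\le\alpha z$ on $P$. By (F2), there are $1\le q\le Q$ and $v\in\Z^n$ with $\|v-q\alpha\|_\infty\le1/(2nN)$. Then $\|v\|_\infty\le Q$. The inner product of $v$ and $\alpha$ is at least $1/2$, so $v$ is not constant on $L$. Moreover, $v(y-z)\le1/2$ on $P$, so $vy\le vz$ is valid for $P^{(1)}$.

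On $\Omega$ we have $v(y-z)\le1$. Now~\eqref{eq:z} gives $\sigma(v)\le1/(7\varepsilon)\le\ell$ and $|v(z-\bar y)|\le1/7$. By~\eqref{eq:short}, $vx=vz$. Thus $x$ belongs to the face $F=\{y\in P^{(1)}:vy=vz\}$ of $P^{(1)}$, and $x\in F^{(t)}$ by (F1). But $F$ lies in a simple subspace of dimension at most $k-1$, so the induction hypothesis contradicts~\eqref{eq:high}.
\end{proof}

For the vectors $a$ covered by the claim, ($*$) gives $(c+a)x\le b(a)-1$ on $P_+\cap P^{(t+2)}$. For the others we use~\eqref{eq:rounded}. In both cases $(c+a)x\le\psi(a)+\Phi_t-1/8\le\psi(a)+\Phi_{t+2}$, which is~\eqref{eq:inv} for $t+2$.
\end{proof}

\subsection{Scaling}

\begin{lemma}\label{lem:scales}
For $c\in\R^n$ and $j\in\Z$, let $\delta_j=\min\{|tc|_R:\ 3^j/2\le t\le3^{j+1}/2\}$. Then $\sum_j\delta_j\le6E(R)$.
\end{lemma}
\begin{proof}
Let $J$ be a finite set of indices with $\delta_j>2r_k$. Two distinct subset sums of $\{3^j:j\in J\}$ differ by a number in $[3^j/2,3^{j+1}/2]$ for some $j\in J$. Multiplying these sums by $c$ gives $2^{|J|}$ points of the torus at pairwise distance greater than $2r_k$. The balls of radius $r_k$ around them are disjoint, so $|J|\le k$. Hence, for $k\ge1$, the $(k+1)$-st largest of the numbers $\delta_j$ is at most $2r_k$. The largest is at most $r_0\le4r_1$.
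\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The last successive minimum of a lattice is at most twice its covering radius, and there is a basis whose vectors are at most $n/2$ times as long as this minimum~\cite{Cas}. So $\Z^n$ has a basis of vectors of width at most $nr_0$. After a unimodular transformation, $R\subseteq[0,N]^n$ for an integer $N\le4nE(R)+2$.

Let $A=(2nN)^n$. For all $d$ we have $\|d\|_R\le A\|d\|_\infty$. Cramer's rule, applied to a full-dimensional simplex with vertices in $S$, gives $\|d\|_\infty\le A\|d\|_R$. Choose an integer $J=O(\log A)$ so large that, with $Q=27^J$ and $D=C_1n^4\log Q$, we have $3^J>\max\{A^2,D\}$.

Let $P\subseteq R$ be a rational polytope and $X=P\cap\Z^n$. If $X$ is empty, Theorem~\ref{thm:speed} with $c=0$ and $G=-\gamma=\ceil D+1$ shows that $P$ has rank $O(D)$. Otherwise, let $h(a)=\max_{x\in X}ax$. By Cramer's rule, $\conv(X)$ is described by inequalities $cx\le h(c)$ with $c\in\Z^n$ and $\|c\|_\infty\le A$. Fix one of them.

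For $|j|<J$, choose $t_j\in[3^j/2,3^{j+1}/2]$ and $a_j\in\Z^n$ with $\|t_jc-a_j\|_R=\delta_j$. Set $t_{\pm J}=3^{\pm J}$, $a_{-J}=0$ and $a_J=3^Jc$. By Lemma~\ref{lem:scales}, the errors $e_j=\|t_jc-a_j\|_R$ sum to at most $6E(R)+1$. Since $e_j\le t_j\|c\|_R$, we also have $\|a_j\|_\infty\le3^JA^3\le Q$.

Suppose that the current closure satisfies $a_{j-1}x\le h(a_{j-1})+D$, which is true at the start for $j-1=-J$. Write $a_j=\tau a_{j-1}+d$ with $\tau=t_j/t_{j-1}\le9$. Then $\|d\|_R\le e_j+9e_{j-1}$. If $z\in X$ attains $h(a_{j-1})$, then every $x$ in the current closure satisfies
\[
a_jx-h(a_j)\le a_j(x-z)\le9D+e_j+9e_{j-1}=:G_j .
\]
By Theorem~\ref{thm:speed}, $a_jx\le h(a_j)+D$ holds after $\ceil{16G_j}$ further rounds. For $j=J$ this gives $cx<h(c)+1$, and one more round gives $cx\le h(c)$.

The total number of rounds is $O(E(R)+JD)=O(E(R)+n^6\log^2(nN))$. The second term is $O(n^7)$ if $E(R)\le n^{12}$, and $O(E(R))$ otherwise.
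\end{proof}

\section{Integer points in two adjacent hyperplanes}\label{sec:layers}

Both lower bounds use the following setting. Let $K\subseteq\R^m$ be a full-dimensional rational polytope with $K=-K$, and write
\[
\|w\|=\max_{y\in K}wy=\tfrac12\|w\|_K .
\]
Let $Y=K\cap\Z^m$ or $Y=K\cap(\Z+\frac12)^m$, and let $T=\{0,1\}\times Y$. In the second case we identify $\Z\times(\Z+\frac12)^m$ with $\Z^{m+1}$ by a translation. Fix $c\in\R^m$ and $u\in\mathbb Q^m$ with $cu=1$.

\begin{definition}\label{def:adm}
A vector $\alpha$ with $\alpha u=1$ is \emph{$\eta$-dense} if, for every closed interval $I\subseteq[-1,1]$ of length $\eta$ and every $w$ with $wu=0$, there is $y\in Y$ with $\alpha y\in I$ and $wy\ge\|w\|/10$. A pair $(s,\eta)$ with $0<\eta\le s\le1/80$ is \emph{admissible} if the following hold for every $\alpha$ with $\alpha u=1$:
\begin{itemize}
\item[(i)] if $\|\alpha-c\|\le80s$, then $\alpha$ is $\eta$-dense;
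\item[(ii)] if $4s\le\beta\le1$ and $\|\alpha-c\|\le20\beta$, then $\alpha$ is $(\beta/2)$-dense.
\end{itemize}
\end{definition}

Let $X=\{y\in Y:cy\le0\}$. The \emph{height} of a polytope $B\subseteq\R^m$ is $\hgt(B)=\sup\{\sigma:\sigma u\in B\}$. We bound heights by the following observation.
\begin{itemize}
\item[($**$)] Let $fu=1$. If for every $w$ with $wu=0$ some $x\in B$ has $fx\ge\sigma$ and $wx\ge0$, then $\hgt(B)\ge\sigma$.
\end{itemize}
Indeed, the polytope $\{x\in B:fx\ge\sigma\}$ is nonempty and cannot be strictly separated from the line $\R u$, so it meets this line. For example, if $c$ is $\eta$-dense with $\eta\le1/2$, then $-\eta\le\hgt(\conv(X))\le0$ and $\hgt(\conv(Y))\ge1/2$.

\begin{lemma}\label{lem:height}
Let $(s,\eta)$ be admissible, let $\alpha y\le\beta$ be valid for $X$, and let $B=\conv\{y\in Y:\alpha y\le\beta\}$. Put $b=\beta/(\alpha u)$ if $\alpha u>0$, and $b=\infty$ otherwise. Then $b\ge-\eta$ and $\hgt(B)\ge\min\{b,2s\}-\eta$.
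\end{lemma}
\begin{proof}
By (i), $c$ is $\eta$-dense. Write $\alpha=\lambda c+d$ with $\lambda=\alpha u$, so that $du=0$. For each $w$ with $wu=0$, choose $y_w\in X$ with $cy_w\ge-\eta$ and $wy_w\ge\|w\|/10$.

Suppose first that $b\le1$. We may scale so that $\lambda=1$ and $\beta=b$. From $\alpha y_d\le\beta$ we get $\|d\|\le10(\beta+\eta)$, and in particular $\beta\ge-\eta$. If $\beta\le4s$, then $\alpha$ is $\eta$-dense by (i). The interval $[\beta-\eta,\beta]$ and ($**$) with $f=\alpha$ give $\hgt(B)\ge\beta-\eta$. If $\beta>4s$, then (ii) gives $\hgt(B)\ge\beta/2\ge2s$ in the same way.

Now suppose that $b>1$. Choose $y\in Y$ with $cy\in[1/2,1]$ and $dy\le0$. If $\lambda>0$, then $\alpha y\le\lambda<\beta$. If $\lambda\le0$, then $\alpha y\le0\le\alpha y_d\le\beta$. So $y\in B$. For each $w$ with $wu=0$, the point $x=(y+19y_w)/20$ lies in $B$ and satisfies $wx\ge0$ and $cx\ge1/40-\eta\ge2s-\eta$. We finish by ($**$) with $f=c$.
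\end{proof}

\begin{theorem}\label{thm:criterion}
If $(s_1,\eta_1),\dots,(s_p,\eta_p)$ are admissible and $s_1>\dots>s_p$ are powers of $1/2$, then
\[
\kappa(T)\ge\sum_{i=1}^p\Big\lfloor\frac{s_i}{4\eta_i}\Big\rfloor .
\]
\end{theorem}
\begin{proof}
For $0<\sigma\le s_1$, let
\[
P(\sigma)=\conv\big((\{0,1\}\times X)\cup\{(\tfrac12,\sigma u)\}\big).
\]
These polytopes lie in $\conv(T)$ and increase with $\sigma$, and $P(s_1)$ is rational. Their integer points are those of $\{0,1\}\times X$, so $(\frac12,\sigma u)$ is outside their common integer hull.

Let $(s,\eta)$ be one of the pairs, and let $2\eta<\sigma\le s$. We show that the knapsack closure of any polytope containing $P(\sigma)$ contains $P(\sigma-2\eta)$. An inequality valid for $P(\sigma)$ restricts to inequalities $\alpha y\le\beta_0$ and $\alpha y\le\beta_1$ on the two hyperplanes. Both are valid for $X$, and $\beta_0+\beta_1\ge2\sigma\,\alpha u$. Define $B_0,b_0$ and $B_1,b_1$ as in Lemma~\ref{lem:height}. Then $b_0+b_1\ge2\sigma$ and $b_0,b_1\ge-\eta$, so
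\[
\hgt(B_0)+\hgt(B_1)\ge\min\{b_0,2s\}+\min\{b_1,2s\}-2\eta\ge2\sigma-3\eta .
\]
The convex hull of the points of $T$ that satisfy the inequality contains $\{\frac12\}\times\frac12(B_0+B_1)$ and $\{0,1\}\times X$. Hence it contains $P(\sigma-2\eta)$.

Start from $P(s_1)$. If the current closure contains $P(s_i)$, then $\floor{s_i/(4\eta_i)}$ rounds later it still contains $P(s_i/2)$, and hence $P(s_{i+1})$ if $i<p$. At the end it contains $P(s_p/2)$, so it is not the integer hull.
\end{proof}

\section{Integer points in a symmetric polytope}\label{sec:sym}

In this section we prove Theorem~\ref{thm:main}(b), using Section~\ref{sec:layers} with $Y=K\cap\Z^m$. Density means that certain thin slabs contain integer points. Finding them by (F3) would lose a factor depending on the dimension. We first prove a variant in which the loss along one chosen direction is only a constant. We then choose $c$, and finally we locate two suitable hyperplanes in $R$.

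\subsection{Thin slabs}

Let $f(z)=(\sin(\pi z)/(\pi z))^4$. With the kernel $e^{-2\pi iz\xi}$, the Fourier transforms of $f(z)$ and $z^2f(z)$ vanish outside $[-2,2]$. Moreover,
\begin{equation}\label{eq:moment}
\int z^2f(z)\,dz=\frac1{2\pi^2}<\frac23=\int f(z)\,dz .
\end{equation}

\begin{lemma}\label{lem:fourier}
Let $L_1,\dots,L_m$ be linearly independent linear forms, let $b_1,\dots,b_m>0$ satisfy $\sum_ib_i^{-2}\le1$, and let $x\in\R^m$. If no nonzero integer vector has the form $\sum_it_iL_i$ with $|t_i|\le2b_i$ for all $i$, then some $y\in\Z^m$ satisfies $\sum_i(L_i(y-x))^2<1$.
\end{lemma}
\begin{proof}
Let $F(y)=\big(1-\sum_i(L_iy)^2\big)\prod_if(b_iL_iy)$. By~\eqref{eq:moment}, $\int F>0$. Since $|F(y)|$ is bounded by a multiple of $\prod_i(1+(L_iy)^2)^{-1}$, the sum $\sum_{y\in\Z^m}F(y-x)$ is a continuous periodic function of $x$. Its Fourier coefficients are the values of $\widehat F$ at integer vectors. By assumption they vanish except at the origin. So the sum equals $\int F$, and one of its terms is positive.
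\end{proof}

\begin{lemma}\label{lem:dense}
Suppose that $u\in K/20$, $\alpha u=1$ and $\|\alpha\|\le40$. If $\|a-t\alpha\|>40m^2$ for all nonzero $a\in\Z^m$ and all $|t|\le8/\eta$, then $\alpha$ is $\eta$-dense.
\end{lemma}
\begin{proof}
Let $W=\{w:wu=0\}$. Take an Auerbach basis $\ell_1,\dots,\ell_{m-1}$ of $W$. This means that $\|\ell_i\|=1$ and that the coordinates of each $w\in W$ are at most $\|w\|$ in absolute value. Let $I$ and $w$ be as in Definition~\ref{def:adm}. Choose $x_w\in K$ with $wx_w=\|w\|$, and choose $x\in x_w/5+\R u$ so that $\alpha x$ is the midpoint of $I$.

Our assumption allows us to apply Lemma~\ref{lem:fourier} with $L_i=10\sqrt m\,\ell_i$ and $b_i=2\sqrt m$ for $i<m$, and with $L_m=2\alpha/\eta$ and $b_m=2$. We get $y\in\Z^m$ with $\alpha y\in I$ and $|w'(y-x)|\le\|w'\|/10$ for all $w'\in W$. In particular $wy\ge\|w\|/10$.

It remains to see that $y\in K$. We have $w'y\le\frac3{10}\|w'\|$ for all $w'\in W$, so $y=y'+\tau u$ with $y'\in\frac3{10}K$. Here $|\tau|=|\alpha y-\alpha y'|\le13$. Therefore $y\in(\frac3{10}+\frac{13}{20})K\subseteq K$.
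\end{proof}

\subsection{The normal of the base}

\begin{theorem}\label{thm:prism}
There is an absolute constant $C_2$ such that, if $m\ge1$ and $K=-K\subseteq\R^m$ is a rational polytope with $\lw(K)\ge C_2m^7$, then $\kappa(\{0,1\}\times(K\cap\Z^m))=\Omega(E(K))$.
\end{theorem}
\begin{proof}
In this proof $|\cdot|$ and $r_k$ refer to the norm $\|\cdot\|=\frac12\|\cdot\|_K$. If $\theta$ is uniform on the torus, then so is $p\theta$ for each integer $p\ge1$. Hence $|p\theta|<r_{2\ceil{\log_2p}+1}$ has probability at most $1/(2p^2)$. These probabilities sum to less than one, so there is $\theta$ with
\begin{equation}\label{eq:theta}
|p\theta|\ge r_{2k+1}\quad\text{for all integers }k\ge0\text{ and }1\le p\le2^k .
\end{equation}
Represent $\theta$ by a vector with $\|\theta\|=|\theta|=:L$. By Lemma~\ref{lem:radii}, $L\ge r_1\ge r_0/4\ge\lw(K)/16$. Let $c=20\theta/L$, and let $u$ be a vertex of $K/20$ with $cu=1$.

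We need information about all real multiples of $\theta$. Call $(\delta,\Lambda)$ \emph{good} if $2\cdot10^5\le\delta\le L\Lambda$ and
\begin{equation}\label{eq:good}
\|a-\lambda\theta\|\ge\max\{400m^2,\ \delta|\lambda|/\Lambda\}\quad\text{for all nonzero }a\in\Z^m\text{ and }|\lambda|\le\Lambda .
\end{equation}

\begin{claim}
If $C_2$ is large enough, there are finitely many good pairs whose values $\Lambda$ are distinct powers of $8$ and whose values $\delta$ sum to $\Omega(E(K))$.
\end{claim}
\begin{proof}[Proof of Claim]
By symmetry we only consider $\lambda\ge0$. For $\lambda\le1$ we have $\|a-\lambda\theta\|\ge\|a-\theta\|-(1-\lambda)L\ge\lambda L$. Together with $\|a-\lambda\theta\|\ge\|a\|-\lambda L$, this gives
\begin{equation}\label{eq:small}
\|a-\lambda\theta\|\ge\|a\|/2\ge400m^2\qquad(a\ne0,\ 0\le\lambda\le1).
\end{equation}
So $(L,1)$ is good.

For $j\ge1$, let $\delta_j=\min\{|\lambda\theta|:8^j/2\le\lambda\le8^j\}$, attained at $\lambda_j$. Clearly $\delta_j\le8^jL$. For $0<\lambda\le8^j$, multiplying by $\floor{8^j/\lambda}$ shows that
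\begin{equation}\label{eq:slope}
|\lambda\theta|\ge\delta_j\lambda/8^j .
\end{equation}
Let $J$ range over $8,16,32,\dots$, and call $J$ \emph{useful} if $r_{20J}\ge32L/J^2$. Lemma~\ref{lem:radii} gives $r_{20J}\le4L\,2^{-\floor{20J/m}}$, so a useful $J$ is $O(m\log2m)$. For large $C_2$ we therefore have $L\ge10^5m^2J^4$. Fix a useful $J$. By~\eqref{eq:theta}, $|p\theta|\ge r_{20J}$ for $1\le p\le2^{8J}$.

Let $1\le\lambda\le8^{2J}$. By (F2), there are integers $1\le q\le J^2$ and $1\le p\le2^{8J}$ with $|q\lambda-p|\le J^{-2}$. Then $32L/J^2\le|p\theta|\le J^2|\lambda\theta|+L/J^2$, and hence
\begin{equation}\label{eq:large}
|\lambda\theta|\ge31L/J^4\ge400m^2\qquad(1\le\lambda\le8^{2J}).
\end{equation}

Among the indices $J<j\le2J$, take the $J/2$ with smallest $\delta_j$, and let $\delta^*$ be the largest of their values. They form at least $J^2/16$ pairs $i<j$. So two of the sums $\lambda_i+\lambda_j$ differ by a number within $16/J^2$ of an integer $p\ge0$. The largest term that does not cancel dominates the terms of opposite sign, which shows that the difference lies between $2$ and $2\cdot8^{2J}$. Thus $1\le p\le2^{8J}$, and
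\[
r_{20J}\le|p\theta|\le4\delta^*+16L/J^2\le4\delta^*+r_{20J}/2 .
\]
Each of the other $J/2$ indices therefore has $\delta_j\ge r_{20J}/8\ge4L/J^2$. For these indices $(\delta_j,8^j)$ is good, by \eqref{eq:small}, \eqref{eq:slope} and~\eqref{eq:large}.

The values $\delta$ of the pairs found sum to at least $L+\frac1{16}\sum_{J\text{ useful}}Jr_{20J}$. On the other hand,
\[
\tfrac12E(K)=\sum_{k\ge1}r_k\le160L+20\sum_JJr_{20J},
\]
and the $J$ that are not useful contribute at most $8L$ to the last sum.
\end{proof}

Given a good pair $(\delta,\Lambda)$, let $s$ be the power of $1/2$ with $\delta/(160L\Lambda)<s\le\delta/(80L\Lambda)$, and let $\eta=160/(L\Lambda)$. Then $s\le1/80$ and $s/\eta\ge\delta/25600\ge4$. We check that $(s,\eta)$ is admissible, using Lemma~\ref{lem:dense}. Every $\alpha$ in (i) or (ii) has $\|\alpha\|\le40$. For $|t|\le8/\eta$ we have $tc=\lambda\theta$, where $\lambda=20t/L$ satisfies $|\lambda|\le\Lambda$.

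In case (i), $\|t\alpha-tc\|\le80s|t|\le\delta|\lambda|/(20\Lambda)$. So~\eqref{eq:good} gives $\|a-t\alpha\|\ge380m^2$. In case (ii), we only need $|t|\le16/\beta\le8/\eta$. Then $\|t\alpha-tc\|\le320$, and $\|a-t\alpha\|\ge80m^2$. Thus $(s,\eta)$ is admissible.

Several pairs from the claim may give the same $s$. Their ratios $s/\eta$ are then proportional to distinct powers of $8$, so keeping only the largest ratio loses a constant factor in the sum. Theorem~\ref{thm:criterion} completes the proof.
\end{proof}

\subsection{General symmetric polytopes}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\omega=\lw(R)$ and $m=n-1$. After a unimodular transformation, the lattice width is attained by the first coordinate. Let $z$ be the center of $R$, and let $K_0=\{y\in\R^m:z+(0,y)\in R\}$. By the Hahn-Banach theorem,
\[
\|d\|_{K_0}=\min_{t\in\R}\|(t,d)\|_R .
\]
Rounding $t$ to an integer changes the right-hand side by at most $\omega/2$. Hence $\lw(K_0)\ge\omega/2$.

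We first show that $E(K_0)=\Omega(E(R))$. The set $\{(t,\theta):|\theta|_{K_0}\le r\}$ in the $n$-dimensional torus is the $r$-neighborhood of a circle of length $\omega$. It is covered by $\ceil{\omega/(2r)}$ balls of radius $2r$. If $\omega\le4r$, this number is at most $2$. Otherwise it is at most $\omega/r$, and
\[
\mu_R(2r)=(4r/\omega)^n\mu_R(\omega/2)\le(4r/\omega)^2,
\]
because open balls of radius $\omega/2$ embed in the torus. In both cases $\mu_{K_0}(r)\le4\mu_R(2r)^{1/2}$. It follows that $r_k(K_0)\ge r_{2k+4}(R)/2$, and so $E(K_0)\ge\frac14\sum_{k\ge6}r_k(R)$. By Lemma~\ref{lem:radii}, this is $\Omega(E(R))$.

Next let $b\in\{\floor{z_1},\floor{z_1}+1\}$. Since $\omega\ge4$, the polytope $z+\frac12(R-z)$ contains a point $z^b$ with first coordinate $b$. Then $z^b+(\{0\}\times K_0/2)\subseteq R$. Put $K=K_0/4$. By (F3), the set $z^b+(\{0\}\times K)$ contains an integer point $p^b$, and $p^b+(\{0\}\times K)\subseteq R$. A translation and an integer shear move the two points $p^b$ to the origin and the first unit vector. Afterwards $R\supseteq[0,1]\times K$.

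For large $C$, Theorem~\ref{thm:prism} applies to $K$ and gives $\kappa(S)=\Omega(E(R))$. Finally, $E(R)\ge r_1\ge\omega/8\ge n^7$. The last assertion therefore follows from part (a) and~\eqref{eq:chain}.
\end{proof}

\section{Integer points in a box}\label{sec:box}

We now turn to variable bounds. We begin by evaluating $E$.

\begin{lemma}\label{lem:Ebox}
If $R=\prod_i[0,u_i]$ with $u_1\ge\dots\ge u_n>0$, then $E(R)=\Theta(\sum_ii\,u_i)$.
\end{lemma}
\begin{proof}
Here $\|d\|_R=\sum_iu_i|d_i|$. Considering only the first $k\le n$ coordinates gives $\mu_R(r)\le(2r/u_k)^k/k!$. So $r_k\ge ku_k/(4e)$, which proves the lower bound.

For $0<\tau\le u_1$, the centered box with side lengths $\min\{1,\tau/u_i\}$ lies in the ball of radius $r(\tau)=\frac12\sum_j\min\{u_j,\tau\}$. Substituting $r=r(\tau)$, we get
\[
E(R)\le\int_0^\infty\log_2\frac1{\mu_R(r)}\,dr\le\sum_{i,j}\int_0^{u_j}\max\{\ln(u_i/\tau),0\}\,d\tau .
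\]
A term with $j\le i$ equals $u_i$. A term with $j>i$ equals $u_j(1+\ln(u_i/u_j))$, which is at most $u_j+3u_j\ln(j/i)+u_i(i/j)^3$. Since $\sum_{i<j}\ln(j/i)\le j$ and $\sum_{j>i}(i/j)^3\le i$, the total is $O(\sum_ii\,u_i)$.
\end{proof}

Narrow boxes, and in particular the 0-1 cube, need a different proof of density. Let $U$ be odd, $K=[-U/2,U/2]^m$ and $Y=K\cap(\Z+\frac12)^m$, so that $\|w\|=\frac U2\|w\|_1$. The next lemma is a local limit theorem for subset sums that holds for all small perturbations of the weights at once.

\begin{lemma}\label{lem:subset}
There are absolute constants $C_3\ge1$ and $\gamma>0$ such that, for all sufficiently large $m$, some rational $c\in[1,2]^m$ has the following property. Let $u=\mathbf 1/(c\mathbf 1)$. If $\alpha u=1$, $\|\alpha-c\|\le20\beta$ with $0<\beta\le1$, and
\[
\max\{C_3\beta/(mU),\ e^{-\gamma m}\}\le\eta\le1,
\]
then $\alpha$ is $\eta$-dense.
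\end{lemma}
\begin{proof}
Let $F(z)=(1-z^2)f(z)$. Its Fourier transform is real, even, bounded and continuous, vanishes outside $[-2,2]$, and is positive at $0$ by~\eqref{eq:moment}. Fix $0<t_0\le1/300$ such that $\widehat F\ge\widehat F(0)/2$ on $[-t_0,t_0]$. Fix twelve disjoint \emph{blocks} of $k=\floor{m/12}$ coordinates each.

\emph{Choice of $c$.} Define $\varepsilon$ by $2\varepsilon(1+1/t_0)=1/16$, and pick $c$ uniformly from $[1,2]^m$. For $t\ge t_0$, the event $\dist(tc_i,\Z)\le\varepsilon$ has probability at most $1/16$. The probability that it occurs for at least half of a given block is at most $2^k16^{-k/2}=2^{-k}$. We take a union bound over the blocks and over a grid of spacing $\varepsilon/4$ in $[t_0,2^{k/2}]$. For large $m$, the vectors $c$ for which no block fails at any grid point form a nonempty relatively open set, so one of them is rational. It satisfies
\begin{equation}\label{eq:bad}
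\text{for every }t\in[t_0,2^{k/2}],\text{ each block has at least }k/2\text{ indices with }\dist(tc_i,\Z)\ge\varepsilon/2 .
\end{equation}

Let $\alpha$ be as in the statement. Then $\|\alpha-c\|_1\le40\beta/U\le40$, and $|\alpha_i|\le42$. Let $I$ and $w$ be as in Definition~\ref{def:adm}, so that $\sum_iw_i=0$. Choose a block $J$ with $\|w_J\|_1\le\|w\|_1/12$, and let $H$ be its complement. We use the coordinates in $H$ to make $wy$ large, and those in $J$ to bring $\alpha y$ into $I$.

\emph{The coordinates in $H$.} By linear programming duality,
\[
\max\{w_Hx:\ \alpha_Hx=0,\ \|x\|_\infty\le U/2\}=\tfrac U2\|v\|_1,\quad\text{where }v=w_H-\lambda\alpha_H\text{ for some }\lambda\in\R .
\]
Summing the entries of $v$ gives $|\lambda|\sum_{i\in H}\alpha_i\le\|v\|_1+\|w_J\|_1$. For large $m$ we have $\|\alpha_H\|_1\le2\sum_{i\in H}\alpha_i$. Hence $\|w_H\|_1\le3\|v\|_1+2\|w_J\|_1$, that is, $\|v\|_1\ge\|w\|_1/3-\|w_J\|_1$.

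An optimal vertex has at most one coordinate different from $\pm U/2$. Round it to an adjacent element of $\Z+\frac12$ without decreasing the objective, and call the result $y_H$. Then $|\alpha_Hy_H|\le42$. Every completion $y$ with $y_J\in\{\pm\frac12\}^J$ lies in $Y$ and satisfies
\[
wy\ge\tfrac U2\big(\|w\|_1/3-2\|w_J\|_1\big)\ge\|w\|/6 .
\]

\emph{The coordinates in $J$.} Let $r$ be the midpoint of $I$ minus $\alpha_Hy_H$, so that $|r|\le43$. For uniformly random $y_J\in\{\pm\frac12\}^J$, Fourier inversion gives
\begin{equation}\label{eq:llt}
\frac2\eta\,\mathbb E\,F\Big(\frac{2(\alpha_Jy_J-r)}\eta\Big)=\int_{|t|\le4/\eta}\widehat F(\eta t/2)\cos(2\pi rt)\prod_{i\in J}\cos(\pi\alpha_it)\,dt .
\end{equation}
The integrand is nonnegative for $|t|\le t_0$, and at least a positive constant for $|t|\le t_0/\sqrt k$. So the range $|t|\le t_0$ contributes $\Omega(1/\sqrt k)$.

Let $t_0<|t|\le4/\eta$. If $\gamma$ is small and $C_3$ is large, then $|t|\le2^{k/2}$ and $|t|\,\|\alpha-c\|_1\le160m/C_3\le\varepsilon k/16$. Hence at most $k/4$ indices have $|t(\alpha_i-c_i)|>\varepsilon/4$. By~\eqref{eq:bad}, at least $k/4$ indices in $J$ have $\dist(t\alpha_i,\Z)\ge\varepsilon/4$. This range therefore contributes $O(e^{\gamma m}\cos(\pi\varepsilon/4)^{k/4})$ in absolute value, which is exponentially small in $m$ if $\gamma$ is small.

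Thus~\eqref{eq:llt} is positive for large $m$. As $F\le0$ outside $(-1,1)$, some $y_J$ satisfies $|\alpha_Jy_J-r|<\eta/2$. Then $\alpha y\in I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
By Lemma~\ref{lem:Ebox}, $E([0,U]^n)=\Theta(n^2U)$. So the upper bound follows from Theorem~\ref{thm:main}(a) if $U\ge n^5$, and it is the theorem of~\cite{DP} if $U=1$.

For $U\ge Cn^7$, the lower bound follows from Theorem~\ref{thm:main}(b). Let $U<Cn^7$. Since $\kappa(S)\ge1$, we may assume that $n$ is large. By monotonicity of $\kappa$, we may also assume that $U$ is odd. With $m=n-1$, the set $S$ contains a translate of $\{0,1\}\times Y$. By Lemma~\ref{lem:subset}, the pair $(s,4C_3s/(mU))$ is admissible whenever $mUe^{-\gamma m}\le s\le1/80$. This range contains $\Omega(m)$ powers of $1/2$. Each contributes $\floor{mU/(16C_3)}$ to the sum in Theorem~\ref{thm:criterion}, so $\kappa(S)=\Omega(n^2U)$.
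\end{proof}

We record the consequences for unequal bounds and for polytopes without symmetry.

\begin{corollary}\label{cor:examples}
Let $n\ge2$ and $S=R\cap\Z^n$, and let $C$ be as in Theorem~\ref{thm:main}. Then $\kappa(S)$, $\rho(S)$ and $\chi(S)$ are
\begin{itemize}
\item[(a)] $\Theta(\sum_ii\,u_i)$, if $R=\prod_i[0,u_i]$ for integers $u_1\ge\dots\ge u_n\ge Cn^7$;
\item[(b)] $\Theta(nU)$, if $R=\{x\ge0:\sum_ix_i\le U\}$ for an integer $U\ge n^6$;
\item[(c)] $\Omega(E(R)/n)$ and $O(E(R))$, if $R$ is any rational polytope with $\lw(R)\ge Cn^8$.
\end{itemize}
\end{corollary}
\begin{proof}
Part (a) follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:Ebox}. In (b), $R$ contains $[0,\floor{U/n}]^n$, so Theorem~\ref{thm:box} gives the lower bound. Also $\|d\|_R\le2U\|d\|_\infty$, so $r_k\le2^{-k/n}U$ and $E(R)=O(nU)$. For (c), let $g$ be the centroid of $R$. Since $g-R\subseteq n(R-g)$, the polytope $R$ contains the symmetric polytope $g+(R-R)/(n+1)$. The width norm of the latter is $\frac2{n+1}\|\cdot\|_R$, and Theorem~\ref{thm:main}(b) applies to it. The upper bounds in (b) and (c) come from Theorem~\ref{thm:main}(a).
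\end{proof}

\section{Conclusion}\label{sec:concl}

For the 0-1 cube and for all sufficiently wide symmetric polytopes, cuts derived from $S$ and one valid inequality at a time cannot improve the worst-case rank of CG cuts by more than a constant factor. This is a statement about the worst case over $P$. It does not compare the ranks of an individual polytope.

Some assumption on $R$ is necessary. The set $S=\{0,e^1,e^2,(1,1,q)\}$ consists of all integer points of its convex hull. A rational linear map sends $S$ to the vertices of the standard simplex and commutes with the $S$-CG closure, so $\rho(S)$ does not depend on $q$. However, $\conv(S)$ contains Chv\'atal's triangle with vertices $e^1$, $e^2$ and $(\frac12,\frac12,\frac q2)$, so $\chi(S)=\Omega(q)$.

Two cases are not settled by our results. For $S=\{0,\dots,U\}^n$ with $2\le U<n^5$, we have the lower bound $\Omega(n^2U)$ but no matching upper bound. For wide polytopes without central symmetry, the bounds in Corollary~\ref{cor:examples}(c) differ by a factor of $n$. We do not know whether $\rho(S)=\Theta(E(R))$ holds for all of them.

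\begin{thebibliography}{99}\small
\bibitem{Ban} W.~Banaszczyk. New bounds in some transference theorems in the geometry of numbers. \emph{Math. Ann.}, 296:625--635, 1993.
\bibitem{Bod} M.~Bodur, A.~Del Pia, S.~S. Dey, M.~Molinaro, and S.~Pokutta. Aggregation-based cutting-planes for packing and covering integer programs. \emph{Math. Program.}, 171:331--359, 2018.
\bibitem{BGVV} S.~Brazitikos, A.~Giannopoulos, P.~Valettas, and B.-H. Vritsiou. \emph{Geometry of Isotropic Convex Bodies}. American Mathematical Society, 2014.
\bibitem{BE} S.~Bubeck and R.~Eldan. The entropic barrier: exponential families, log-concave geometry, and self-concordance. \emph{Math. Oper. Res.}, 44:264--276, 2019.
\bibitem{Cas} J.~W.~S. Cassels. \emph{An Introduction to the Geometry of Numbers}. Springer, 1959.
\bibitem{Chv} V.~Chv\'atal. Edmonds polytopes and a hierarchy of combinatorial problems. \emph{Discrete Math.}, 4:305--337, 1973.
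\bibitem{CCH} V.~Chv\'atal, W.~Cook, and M.~Hartmann. On cutting-plane proofs in combinatorial optimization. \emph{Linear Algebra Appl.}, 114/115:455--499, 1989.
\bibitem{CE} H.~Cohn and N.~Elkies. New upper bounds on sphere packings I. \emph{Ann. of Math.}, 157:689--714, 2003.
\bibitem{DDV} D.~Dadush, S.~S. Dey, and J.~P. Vielma. On the Chv\'atal-Gomory closure of a compact convex set. \emph{Math. Program.}, 145:327--348, 2014.
\bibitem{DGL} S.~Dash, O.~G\"unl\"uk, and D.~Lee. On a generalization of the Chv\'atal-Gomory closure. arXiv:2007.04880, 2020.
\bibitem{DP} A.~Del Pia. A quadratic upper bound on the Chv\'atal rank of polytopes in the 0/1-cube. arXiv:2609.32210, 2026.
\bibitem{DS} J.~Dunkel and A.~S. Schulz. A refined Gomory-Chv\'atal closure for polytopes in the unit cube. Technical report, 2012.
\bibitem{ES} F.~Eisenbrand and A.~S. Schulz. Bounds on the Chv\'atal rank of polytopes in the 0/1-cube. \emph{Combinatorica}, 23:245--261, 2003.
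\bibitem{FL} M.~Fischetti and A.~Lodi. On the knapsack closure of 0-1 integer linear programs. \emph{Electron. Notes Discrete Math.}, 36:799--804, 2010.
\bibitem{KL} R.~Kannan and L.~Lov\'asz. Covering minima and lattice-point-free convex bodies. \emph{Ann. of Math.}, 128:577--602, 1988.
\bibitem{Pok} S.~Pokutta. Lower bounds for Chv\'atal-Gomory style operators. Technical report, 2011.
\bibitem{RS} T.~Rothvo\ss{} and L.~Sanit\`a. 0/1 polytopes with quadratic Chv\'atal rank. \emph{Oper. Res.}, 65:212--220, 2017. arXiv:1204.4753.
\bibitem{Sch} A.~Schrijver. On cutting planes. \emph{Ann. Discrete Math.}, 9:291--296, 1980.
\bibitem{Vaa} J.~D. Vaaler. Some extremal functions in Fourier analysis. \emph{Bull. Amer. Math. Soc.}, 12:183--216, 1985.
\end{thebibliography}

\end{document}
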